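# Number statistics of Gaussian random matrices: a uniform formula across the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian ensemble of size $N$ with any fixed Dyson index $\beta>0$, we determine the probability that exactly $k$ eigenvalues fall in $[-L,L]$, up to a factor tending to one. A single explicit formula holds uniformly for $L\ge1/N$, provided both $k$ and $N-k$ tend to infinity, however slowly. It sharpens the logarithmic estimate of Marino, Majumdar, Schehr and Vivo and remains valid across their critical line, so it joins Gaussian, moderate and large deviations. The proof combines log-concavity with loop equations and uses Riabov's characterization of the Hua–Pickrell processes. A corresponding formula follows for large counts of the $\mathrm{Sine}_\beta$ process.

---

Counting the atoms in a region is a direct probe of correlations in a trapped quantum gas. In the ground state of free spinless fermions in a one-dimensional harmonic trap, the positions are distributed as the eigenvalues of a complex Hermitian Gaussian matrix. An inverse-square interaction moves the Dyson index away from $2$ [1,2]. The counting problem thus concerns the density proportional to
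$$\exp\Big(-\frac{\beta N}2\sum_i\lambda_i^2\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$
We fix $\beta>0$ and write $\mathcal P_{N,L}(k)$ for the probability that exactly $k$ of the $\lambda_i$ lie in $[-L,L]$.

Marino, Majumdar, Schehr and Vivo [1], extending Coulomb gas arguments for short intervals [3], found
$$N^{-2}\ln\mathcal P_{N,L}(\kappa N)\to-\beta\psi_L(\kappa).\tag{1}$$
The rate function vanishes at the semicircle mass $\kappa_L^\star$ of the box. For $L<\sqrt2$ the gas has a phase transition there. From the resulting singularity they extracted the number variance $\frac2{\beta\pi^2}\ln(NL(2-L^2)^{3/2})$.

Rigorous work approaches this distribution from two ends. Far from the mean, Holcomb and Valkó [4] proved the analogue of (1) for $\mathrm{Sine}_\beta$. Multi-cut expansions [5] give corrections at fixed off-critical filling fractions, including a theta function, but they are not uniform as a gap closes. Near the mean there is a central limit theorem [6]. Precise Laplace transforms at bounded argument are known for $\beta=2$ [7], for circular ensembles [8], and for the sine and Airy processes [9]. These reach deviations of the order of the variance, which is logarithmic. Empty intervals are treated in [10]. We know of no earlier asymptotic equivalent that covers the range between logarithmic and macroscopic deviations.

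To state the result, recall the minimizer behind $\psi_\Lambda(\kappa)$ for $0<\kappa<1$, $\kappa\ne\kappa^\star_\Lambda$ [1]. Its density is
$$\frac1\pi\Big|\frac{(x^2-b^2)(x^2-c^2)}{x^2-\Lambda^2}\Big|^{1/2},\qquad b^2+c^2=\Lambda^2+2,$$
on $[-c,c]$ with two gaps removed: the interval between $\Lambda$ and $b$, and its mirror image. The mass $\kappa$ of $[-\Lambda,\Lambda]$ fixes $b$. Let $I_j$ and $J_j$ be the integrals of $x^j|(x^2-\Lambda^2)(x^2-b^2)(x^2-c^2)|^{-1/2}$ over the rightmost cut and over the right gap, respectively. Primes on $\psi$ denote $\kappa$-derivatives. Put
$$\epsilon=\frac2\beta-1,\qquad\gamma=\frac{\beta\epsilon^2}{24},\qquad\chi=\frac{2|\psi'|}{\pi|b^2-\Lambda^2|},$$
$$\Xi=\frac\pi{\sqrt{2J_0J_1}}\Big[\frac{\chi^2}{\sqrt2\,bc\,(c^2-b^2)^2(c^2-\Lambda^2)^2}\Big]^{1/6}\Big[\frac{(c^2-\Lambda^2)^4}{8\sqrt2\,\chi^4bc\,\Lambda^3(c^2-b^2)^2}\Big]^\gamma,\tag{2}$$
$$\Theta=\sum_{j\in\mathbb Z}(-1)^{j(N-k)}\exp\Big(-\frac{\pi I_1}{\beta J_1}j^2\Big).$$
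The crossover at the transition is described by
$$\mathcal R(t)=\mathcal A(t)\exp\Big[\frac{\beta t^2}2\Big(\ln|t|-\frac32\Big)+\frac{\pi\beta\epsilon}4|t|\Big],$$
$$\mathcal A(t)=\lim_{m\to\infty}m^{-\beta t^2/2}\prod_{j=0}^{m-1}\bigg|\frac{\Gamma(1+\beta j/2)}{\Gamma(1+\beta(j+it)/2)}\bigg|^2.\tag{3}$$
Finally, shift the parameters slightly:
$$M=N-\frac\epsilon2,\qquad\Lambda=L\sqrt{N/M},\qquad\bar k=M\kappa^\star_\Lambda,$$
$$M\kappa=\bar k+s\max\Big(|k-\bar k|+\frac\epsilon2,\,1\Big),\tag{4}$$
where $s=1$ if $k\ge\bar k$ and $s=-1$ otherwise.

**Theorem.** *Fix $\beta>0$. As $\min(k,N-k)\to\infty$, uniformly in $N$, $k$ and $L\ge1/N$,*
$$\boxed{\ \mathcal P_{N,L}(k)=(1+o(1))\sqrt{\frac{\beta\psi''}{2\pi}}\;\Theta\;\Xi\;\mathcal R\Big(\frac{M\psi'}\pi\Big)^2\exp(-\beta M^2\psi)\ }\tag{5}$$
*with all quantities evaluated at the point $(\Lambda,\kappa)$ of (4).*

The scaling variable is $t=M\psi'/\pi$. We have $\mathcal R(0)=1$ and
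$$|t|^{1/6-2\gamma}\mathcal R(t)\to\text{a positive constant}\qquad(|t|\to\infty).\tag{6}$$
Indeed, with $f(x)=\ln\Gamma(1+\beta x/2)$, Euler–Maclaurin summation gives
$$\ln\mathcal A=\tfrac{\beta t^2}2\ln\tfrac\beta2+2\,\mathrm{Re}\Big[\int_0^{it}f-\tfrac12f(it)+\tfrac1{12}f'(it)\Big]+\text{const}+o(1),$$
and Stirling's formula yields (6). We derive (5) below from estimates proved in the Supplemental Material. All constants may depend on $\beta$.

Order the points $x_i=\sqrt N\lambda_i$. For two walls $a_1<a_2$, let $P(h,a)$ be the probability that exactly $h_l$ points lie to the left of $a_l$, for $l=1,2$. With $n=N-k$ and $a=\sqrt N(-L,L)$,
$$\mathcal P_{N,L}(k)=\sum_{u\in\mathbb Z+n/2}P(h(u),a),\qquad h(u)=\Big(\frac n2+u,\ \frac n2+k+u\Big).\tag{7}$$
The summand is log-concave in $u$ (Sec. II).

For $0<g_1<g_2<M$, minimize $\frac12\int x^2d\mu-\frac12\iint\ln|x-x'|\,d\mu\,d\mu$ over measures of mass $M$ with mass $g_l$ to the left of $a_l$. Let $\mathcal E(g,a)$ be the minimum minus its unconstrained value. The minimizer defines the *equilibrium curve*
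$$y(z)=z+\int\frac{d\mu(x)}{x-z}=\sqrt{(z-e_-)(z-e_+)}\prod_{l=1,2}\sqrt{\frac{z-b_l}{z-a_l}}.\tag{8}$$
The gaps $G_l$, with ends $a_l,b_l$, have disjoint closures in $(e_-,e_+)$ and may be empty. Let $m_l$ be the midpoint of $G_l$ and $d_l$ its length. Define
$$\tau_l=\pi t_l=-\int_{G_l}y\,dx=\partial_{g_l}\mathcal E,\qquad\pi\rho_l=|y(m_l)|,\qquad\ell_l=\pi\rho_ld_l .$$
When both gaps are open, put $\mathcal C=\partial g/\partial\tau$ at fixed walls, and
$$r=(z-a_1)(z-a_2)y,\qquad\mathsf B=\int_{G_1}\int_{G_2}\frac{|x-x'|}{|r(x)r(x')|}\,dx'dx.$$
Call $e_\pm,b_1,b_2$ soft and $a_1,a_2$ hard. Let $\Pi_{ss},\Pi_{sh},\Pi_{hh}$ be the products of distances over soft–soft, soft–hard and hard–hard pairs. Extend (2) by the scale-invariant expression
$$\Xi=\frac{\pi(8M)^{1/12+\gamma/2}\,|4t_1t_2|^{1/6-2\gamma}}{\sqrt{\mathsf B}\,(\Pi_{ss}\Pi_{sh})^{1/6}(\Pi_{ss}\Pi_{sh}^{-2}\Pi_{hh}^3)^\gamma}.\tag{9}$$

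For the symmetric curve with middle mass $M\kappa$, (9) reduces to (2). There $\mathcal E=M^2\psi$ and $\tau=M\psi'\cdot(-1,1)$. The variations of $y$ in the directions $(-1,1)$ and $(1,1)$ of $g$ are proportional to $1/r$ and $z/r$. Hence $\mathcal C$ has eigenvalues $1/(2\psi'')$ and $2/Q$, where
$$\psi''=\frac{\pi J_0}{2I_0},\qquad Q:=(\partial_{g_1}+\partial_{g_2})^2\mathcal E=\frac{2\pi J_1}{I_1}.\tag{10}$$

To the integers $h$ and the sign $s$ we attach the curve with
$$g_l=h_l-\frac\epsilon4(1-s_l),\qquad(s_1,s_2)=(-s,s).\tag{11}$$
All limits below are taken along sequences with
$$k=h_2-h_1\to\infty,\qquad n\to\infty,\qquad h_1/n\to\tfrac12.\tag{12}$$
In (7), the curve at $u=0$ is symmetric, with middle mass $k+s\epsilon/2$. By passing to subsequences, it suffices to prove (5) when its $\tau$ is bounded and when $|\tau|\to\infty$.

*Near the critical line, $\tau=O(1)$.* Set
$$\mathcal C_0=\frac1{\pi^2}\begin{pmatrix}\ln n&\ln_+(n/k)\\\ln_+(n/k)&\ln n\end{pmatrix}.$$
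Its eigenvalues are $c_+\asymp\ln n$ on $(1,1)$ and $c_-=\pi^{-2}\ln\min(k,n)$ on $(-1,1)$. Section I shows that, for bounded $\tau,\tilde\tau$ at the same walls,
$$\begin{gathered}\mathcal C=\mathcal C_0-\pi^{-2}\mathrm{diag}(\ln|\tau_l|)+O(1),\qquad\Xi\to1,\\ \tilde g-g=\mathcal C_0(\tilde\tau-\tau)+O(|\tilde\tau-\tau|^{1/2}),\qquad\mathcal E=\tfrac12\tau\cdot\mathcal C_0\tau+O(|\tau|).\end{gathered}\tag{13}$$

**Proposition 1.** *Assume (11) and (12). Uniformly over walls with $|\tau|\le T$, for each fixed $T$,*
$$P(h,a)\sim\frac{\beta\exp(-\beta\mathcal E)}{2\pi\sqrt{c_+c_-}}\prod_l\mathcal R(t_l)\exp\Big[\frac{\beta\epsilon}4(s_l\tau_l-|\tau_l|)\Big].$$

Take $|u|\le R\sqrt{c_+}$ with $R$ fixed. By (13) and continuity, $\tau(u)=\tau(0)+o(1)$ and $\partial_u\mathcal E=\tau_1+\tau_2=(2u+o(1))/c_+$. Thus $\mathcal E(u)=\mathcal E(0)+u^2/c_++o(1)$. Log-concavity makes the other terms of (7) negligible as $R\to\infty$. The Gaussian sum then turns the prefactor of Proposition 1 into $\sqrt{\beta/(4\pi c_-)}$.

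If the first entry attains the maximum in (4), the curve at $u=0$ is that of the theorem, and $\operatorname{sgn}\tau_l=s_l$. Otherwise both curves have $g$ within $O(1)$ of its semicircle value, so both have $\tau\to0$ and $\mathcal E\to0$.

In either case $|M\kappa-\bar k|\ge1$ forces $|\tau_l|\gtrsim1/c_-$ on the curve of the theorem. Therefore (13) gives $\psi''\sim1/(2c_-)$, $\Theta\to1$ and $\Xi\to1$. This proves (5) in the present regime. Within a bounded number of standard deviations of $\bar k$, it is a local Gaussian law with variance $2c_-/\beta$, in agreement with [1].

*Away from the critical line, $|\tau|\to\infty$.* Define
$$P_*=\frac\beta{2\pi\sqrt{\det\mathcal C}}\,\Xi\,\mathcal R(t_1)\mathcal R(t_2)\exp(-\beta\mathcal E),\qquad F=\ln\frac{\Xi\,|t_1t_2|^{2\gamma-1/6}}{\sqrt{\det\mathcal C}}.$$

**Proposition 2.** *Assume (11) and $\operatorname{sgn}\tau_l=s_l$. If $\ell=\min(\ell_1,\ell_2)$ and the three occupation numbers exceed a suitable constant, then under a motion of the walls at fixed $h$,*
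$$d(\ln P+\beta\mathcal E-F)=O(\ell^{-3/2})\,|d\tau|.$$

Suppose also that $|\tau_1|\sim|\tau_2|\to\infty$, and that $|\tau|=O(k\ln k)$ if $s=1$. By Sec. I we may move the walls so that $\tau$ runs along a ray from $|\tau|=T$ to its given value. On this ray $\ell\gtrsim|\tau|$ if $s=-1$, and $\ell\gtrsim\min(|\tau|,k)$ if $s=1$. The integrated error is therefore $O(T^{-1/2})+o(1)$. At the starting point $P\sim P_*$, by Proposition 1 and (13). Letting $T\to\infty$ and using (6), we obtain
$$P(h,a)\sim P_*.\tag{14}$$

The bound on $\tau$ holds at $u=0$ because $L\ge1/N$. Indeed, for $s=1$ we have $a_2<b_2<e_+$ and $e_+^2\ge M$. Integrating the density over $[0,a_2/2]$ gives $b_2e_+\lesssim k$. On $G_2$ we have $|y|\le b_2e_+/\sqrt{x^2-a_2^2}$. Hence $\tau_2\le b_2e_+\ln(2b_2/a_2)=O(k\ln k)$.

Put $\theta=\min(1,\sqrt Q)$ at $u=0$. Section I shows that, for $|u|\le R/\theta$,
$$\mathcal E(u)=\mathcal E(0)+\tfrac12Qu^2+o(1),\tag{15}$$
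while the masses, $\tau_l$, $\det\mathcal C$ and $\Xi$ change by factors $1+o(1)$. So (14) applies to these terms of (7). By log-concavity, the others have relative weight $O(\exp(-R^2/C))$. Poisson summation gives
$$\sum_{u\in\mathbb Z+n/2}\exp(-\beta Qu^2/2)=\sqrt{2\pi/(\beta Q)}\;\Theta .$$
Since $\det\mathcal C=1/(Q\psi'')$, the theorem follows. ∎

*The sine limit.* Consider $\mathrm{Sine}_\beta$ with unit intensity and the box $[-a,a]$. Let $\tilde k$ be the right side of (4) with $\bar k=2a$. With $f(x)=|(b^2-x^2)/(a^2-x^2)|^{1/2}$, define $b$, $t$, $\mathcal I$ and $\chi_0$ by
$$\tilde k=2\int_0^{\min(a,b)}f,\qquad t=\int_a^bf,\qquad\mathcal I(\tilde k)=\pi\int_{2a}^{\tilde k}t(k')\,dk',\qquad\chi_0=\frac{4|t|}{\pi|b^2-a^2|}.$$

**Corollary.** *As $k\to\infty$, uniformly in $a\ge1$, the probability of exactly $k$ points in the box is asymptotic to*
$$\sqrt{\frac{\beta\,\mathcal I''\,\mathrm{agm}(a,b)}{2\pi}}\ \Big(\frac{\chi_0^2}b\Big)^{1/6}(\chi_0^4\,b\,a^3)^{-\gamma}\,\mathcal R(t)^2\exp(-\beta\mathcal I),$$
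*where $\mathrm{agm}$ is the arithmetic–geometric mean.*

To prove this, choose $L$ so that $\bar k=2a$, and let $N\to\infty$ at fixed $k,a$. The probability converges by [11], and the error in (5) is uniform in $N$. In (2) we have $c\to\sqrt2$, $J_1\to\pi/\sqrt8$, $J_0\sim\pi/(\sqrt8\,\mathrm{agm}(\Lambda,b))$ and $I_1\to\infty$. Substituting and rescaling to unit density gives the formula. ∎

To conclude, the transition found in [1] is rounded on the scale $|k-\bar k|\asymp\ln\min(k,N-k)$, and $\mathcal R$ describes the rounding. We give no rate for the $o(1)$ in (5). The theorem excludes bounded $k$ or $N-k$, so it does not address the edge and tail variances of [1].

## Supplemental Material

We write $\eta=|\mathrm{Im}\,z|$ and $f[z,w]=(f(z)-f(w))/(z-w)$. The letter $e$ runs over the six branch points, with $\sigma_e=1$ if $e$ is soft and $\sigma_e=-1$ if it is hard. The smallest of the three cut masses is $\mathsf n$.

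### I. Equilibrium curves

*Form.* Use stationarity of the energy under the displacement $(x-z)^{-1}$, corrected by fixed bumps so that it vanishes at the walls. This gives
$$y^2=z^2-2M+\sum_l\frac{p_l}{z-a_l},\qquad p_l\in\mathbb R.\tag{16}$$
Off the support, $y$ is real and strictly increasing, so it cannot vanish at both ends of a gap. Each gap therefore ends at a wall, and at only one because the middle mass is positive. Each wall with $p_l\ne0$ ends a gap. Counting zeros gives (8). If $p_l>0$, then $G_l$ lies to the right of $a_l$ and $y<0$ on it. The case $p_l<0$ is the mirror image.

Conversely, a function of both forms (8) and (16) satisfies the Euler–Lagrange conditions for its own masses. The corresponding pairs $(a,p)$ form an open set, since the four roots are simple. On this set $(a,p)\mapsto(a,g)$ is a continuous bijection, hence a homeomorphism. The envelope theorem gives
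$$d\mathcal E=\tau\cdot dg-\tfrac12p\cdot da.\tag{17}$$

The primitive of $y$ maps the upper half-plane conformally onto the complement of a half-strip with a staircase end. The vertical sides have lengths $\pi$ times the masses, and the signed horizontal steps are the $\tau_l$. By the Schwarz–Christoffel theorem, every such domain arises from exactly one curve normalized by $y=z+O(1/z)$. So at fixed $g$ the map $a\mapsto\tau$ is a homeomorphism onto $\mathbb R^2$.

*Comparison.* Two curves with the same walls satisfy
$$|y-\tilde y|\le\frac\pi\eta\|g-\tilde g\|_\infty,\qquad\Big|\int_{\eta_1}^{\eta_2}\mathrm{Re}(y-\tilde y)(x+i\eta)\,d\eta\Big|\le2\pi\|g-\tilde g\|_\infty.\tag{18}$$
To see this, let $U$ be the harmonic extension of $(\mu-\tilde\mu)(-\infty,x)$. Then $\pi\nabla U=(\mathrm{Im},\mathrm{Re})(y-\tilde y)$. At a positive boundary maximum off the walls, the imaginary parts agree and Hopf's lemma gives $\mathrm{Re}\,y<\mathrm{Re}\,\tilde y$. Boundary values are real or purely imaginary, so both are real, and either $y<0$ or $\tilde y>0$.

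If $y<0$, move left through the $\mu$-free interval. If $\tilde y>0$, move right through the $\tilde\mu$-free interval. In both cases $U$ does not decrease, so the maximum is also attained at a wall. Thus $|U|\le\|g-\tilde g\|_\infty$, which implies (18).

*Periods.* Let both gaps be open. Consider functions $f=O(z^{-2})$ such that $fr$ is rational, with poles only at branch points. Define
$$A_l(f)=-\frac1{2\pi i}\int_{m_l-i\infty}^{m_l+i\infty}f\,dz,\qquad B_l(f)=-\int_{G_l}f\,dx,$$
the latter understood as half a loop integral when it diverges. For a variation of the curve, $A_l(\dot y)=\dot g_l$ and $B_l(\dot y)=\dot\tau_l$.

Call $\omega$ *of the first kind* if $\omega r$ is a polynomial of degree at most one. Equivalently, $\omega y=\sum_l\alpha_l/(z-a_l)$. Differentiating (18) in $p$ gives, for such $\omega$,
$$|\omega|\le C\eta^{-1}\max_l|A_l(\omega)|.\tag{19}$$

If $A_1(\tilde f)=A_2(\tilde f)=0$, Riemann's bilinear relation reads
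$$\sum_lA_l(f)B_l(\tilde f)=\sum_e\operatorname{Res}_e\Big(f\int_e^z\tilde f\Big),\tag{20}$$
where $\int_e^z$ is the primitive odd in $\sqrt{z-e}$. Indeed, $\int_\infty^z\tilde f$ is single-valued off the cuts. Near each cut it is a constant plus the odd primitive, and consecutive constants differ by $B_l(\tilde f)$. Integrating its product with $f$ around the three cuts gives (20).

Move the walls at fixed $g$. Then $v=-y^{-1}\int_e^z\dot y$ is holomorphic at $e$, with $v(e)=\dot e$. For $\omega y=\sum\alpha_l/(z-a_l)$, (20) gives
$$\sum_lA_l(\omega)\dot\tau_l=-\sum_l\alpha_l\dot a_l.\tag{21}$$
By (19) and (21), the homeomorphisms above are diffeomorphisms where both gaps are open.

*Sizes.* The product (8) shows that $\eta^{1/2}|y(m_l+i\eta)|$ increases with $\eta$. It also shows that
$$|y(x+i\eta)|\asymp|y(m_l+i\max(\eta,d_l))|\quad\text{if }|x-m_l|\le\tfrac13\max(\eta,d_l).\tag{22}$$
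In particular $\ell_l\lesssim|\tau_l|$.

Let $D_l$ be the distance from $m_l$ to the other four branch points. A whole cut lies within this distance. Since $\mu[x-D,x+D]\le2D\,\mathrm{Im}\,y(x+iD)$, we get $\rho_lD_l\gtrsim\mathsf n$.

If the other wall is at distance at least $d_l$ from $m_l$, then (8) gives $|\tau_l|\lesssim\ell_l$. Otherwise the middle cut lies within $d_l$ of $m_l$, so its mass is $O(\ell_l)$. Thus $\ell_l\gtrsim\min(|\tau_l|,g_2-g_1)$. If $\tau_1>0>\tau_2$, then $\ell_l\gtrsim|\tau_l|$ always holds, because the factor of (8) belonging to the other gap decreases towards that gap.

*Proof of (13).* Suppose $\tau$ is bounded, the outer masses are comparable to $n$, and the middle mass is comparable to $k$. Then $d_l/D_l=O(1/\mathsf n)$. The identities $\sum\sigma_ee=0$ and $\sum\sigma_ee^2=4M$ give $e_\pm=\pm\sqrt{2M}+O(d_1+d_2)$. Beyond distance $O(d_l)$ from the gaps, the density is comparable to the semicircle on $[e_-,e_+]$. Consequently $\rho_1\asymp\rho_2$, $\rho_l\operatorname{dist}(a_l,\{e_\pm\})\asymp n$, and
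$$\pi\rho_l\sim\sqrt{2M-a_l^2},\qquad2|t_l|\sim\ell_l,\qquad\mathsf B\sim(\rho_1\rho_2\Pi_{hh})^{-1},$$
$$\Pi_{ss}\sim\sqrt{8M}\,\pi^4\rho_1^2\rho_2^2\Pi_{hh},\qquad\Pi_{sh}\sim\pi^4\rho_1^2\rho_2^2\Pi_{hh}^2d_1d_2 .$$
Substitution in (9) gives $\Xi\to1$.

Take $\omega=\partial y/\partial\tau_l$ at fixed walls. Its numerator vanishes in the other gap. So $-\omega\,dx$ is a probability measure on $G_l$, and on the other gap it has mass zero and total variation $o(1)$.

The harmonic extension of $\partial_{\tau_l}\mu(-\infty,x)$ equals $\mathcal C_{jl}$ on $G_j$, vanishes outside $[e_-,e_+]$, and has zero normal derivative on the cuts. It is therefore $-\pi^{-2}\int_{G_1\cup G_2}\mathcal G(\cdot,x')\omega(x')dx'$. Here $\mathcal G$ is the Green function of the plane slit along the two outer half-lines. When $[e_-,e_+]$ is parametrized affinely by $\cos\phi$,
$$\mathcal G=\ln\big|\sin\tfrac{\phi+\phi'}2\big/\sin\tfrac{\phi-\phi'}2\big|.$$
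Its arcsine average over $G_j$ is $\ln(n/|\tau_j|)+O(1)$ for $x'\in G_j$, and $\ln_+(n/k)+O(1)$ for $x'$ in the other gap. This proves the estimate for $\mathcal C$.

The map $g\mapsto\tau$ is injective and open, by strict convexity. Along bounded segments in $\tau$, the estimate for $\mathcal C$ shows that the outer masses change by $O(\ln n)$ and the middle mass by $O(\ln k)$. Such segments thus remain in the present regime. Integrating along them gives the rest of (13).

*Proof of (15).* Let dots denote $\partial_u$, and let $Q$ and $\theta$ now depend on $u$. Green's formula gives $Q=\pi^{-1}\int_{\mathrm{Im}z>0}|\dot y|^2$. With (19), this gives $|\dot y|\le C\theta/\eta$.

For soft $e$, let $d_e$ be the distance to the nearest other branch point, and put $\ell_e=d_e|y(e+id_e)|$. The size estimates give $\ell_e\gtrsim\ell_*:=\min(\ell_1,\ell_2,\mathsf n)\to\infty$. The function $\dot y/y$ is a real linear polynomial divided by $\prod_{\rm soft}(z-e)$, and its residue at $e$ is $-\dot e/2$. Comparing with its value at $e+id_e$ yields $|\dot e|\le C\theta d_e/\ell_e$.

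All distances between branch points thus have logarithmic derivative $O(\theta/\ell_*)$. The same then holds for the masses, $\ell_l$, $\tau_l$, $\mathsf B$, and
$$\mathsf A:=|\det(A_l(z^{j-1}/r))_{j,l=1,2}|=\mathsf B\det\mathcal C .$$
Indeed, each is a product of powers of distances, or an integral of one over cuts or gaps, which we parametrize affinely.

Finally, write $y\sim y_e(z-e)^{\sigma_e/2}$ near $e$. Applying (20) to $\dot y$ and $\ddot y$ gives
$$\dot Q=-\tfrac14\sum_{\rm soft}y_e^2\dot e^3=O(\theta^3/\ell_*).$$
A continuity argument on $|u|\le R/\theta(0)$ now proves (15) and the assertions that follow it.

### II. Log-concavity and a conditional local law

*Log-concavity.* The density of the ordered points is log-concave (see [12] for other uses). The constraints $x_{h_l}<a_l<x_{h_l+1}$ are convex in $(x,a)$. By Prékopa's theorem, $P$ is log-concave in $a$.

For any number of walls we also have
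$$P(h)P(h')\le P((h-\mathbf1)\vee h')\,P(h\wedge(h'+\mathbf1)).\tag{23}$$
We use the four functions theorem [13]. On a product of totally ordered $\sigma$-finite measure spaces, if nonnegative functions satisfy $f_1(X)f_2(X')\le f_3(X\vee X')f_4(X\wedge X')$, then $\int f_1\int f_2\le\int f_3\int f_4$.

Apply it to $X=(x_1,\dots,x_N,+\infty)$ and $X'=(-\infty,x_1',\dots,x_N')$, using Lebesgue measure with unit atoms added at $\pm\infty$. The Gaussian weights are preserved. Each product $(X_j-X_i)(X'_j-X'_i)$ can only increase on passing to the maximum and minimum. The factors involving infinite entries cancel, as one sees by taking a limit of finite entries. This proves (23).

In particular, $P$ is log-concave in each $h_l$ and in the direction $\mathbf1$. The shift by $\mathbf1$ is borrowed from random surfaces [14]. For three intervals, [9] proves a stronger zero-free property.

*Loop equations.* Let $\mathbb E$ denote expectation conditional on $h$ at the walls. Put $Y(z)=z+\sum_i(x_i-z)^{-1}$ and
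$$\mathcal D_v=\sum_i\big(v'(x_i)-\beta x_iv(x_i)\big)+\beta\sum_{i<j}v[x_i,x_j],\qquad\mathcal Q_v=\sum_{i,j}v[x_i,x_j]^2+\sum_iv(x_i)^2 .$$
Moving the points and the walls by $v$ gives $\mathbb E\mathcal D_v=\sum_lv(a_l)\partial_{a_l}\ln P$. For an observable $\mathcal O$ it gives
$$\mathrm{Cov}(\mathcal D_v,\mathcal O)+\mathbb E\sum_iv(x_i)\partial_i\mathcal O=\sum_lv(a_l)\partial_{a_l}\mathbb E\mathcal O.\tag{24}$$
For $v=(x-z)^{-1}$ one finds $\mathcal D_v=-\frac\beta2(Y^2+\epsilon Y'-z^2+2M)$. Hence
$$\mathbb E(Y^2+\epsilon Y')=\hat y^2,\tag{25}$$
where $\hat y^2$ is (16) with the exact forces $\hat p_l=\frac2\beta\partial_{a_l}\ln P$.

For real $v$ with $|v'|\le\frac12$, the finite change of variables gives
$$\mathbb E\exp(\mathcal D_v-C\mathcal Q_v)\le P(h,a+v(a))/P(h,a).$$
Log-concavity bounds the right side by $\exp(\mathbb E\mathcal D_v)$. Thus
$$\mathbb E\exp(\mathcal D_v-\mathbb E\mathcal D_v-C\mathcal Q_v)\le1,\qquad\mathrm{Var}\,\mathcal D_v\le2C\,\mathbb E\mathcal Q_v .\tag{26}$$
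This extends the local law of [6] to the conditioned gas.

**Lemma 1.** *If $\hat y$ is an equilibrium curve, or if $\hat p=0$, then $\|Y-\hat y\|_q\le C_q/\eta$ for all nonreal $z$ and all $q<\infty$.*

*Proof.* Let $\mathrm{Im}\,z>0$ and $V\ge2/\eta$. Take $v=\mathrm{Re}\,[\alpha/(x-z)]$ with $\alpha\in\{\pm1,\pm i\}\,\eta/V$. On the event $\mathrm{Im}\,Y\le V$ we have $\mathcal Q_v\le1$ and $|\alpha Y'|\le1$. So (26) gives
$$\mathbb P\big(\mathrm{Im}\,Y\le V,\ |Y^2-\hat y^2|\ge KV/\eta\big)\le C\exp(-K/C).$$

Suppose first that $\eta\,\mathrm{Im}\,\hat y\ge1$. Split according to $\mathrm{Im}(Y+\hat y)\in[V/2,V]$, with $V=2^j\mathrm{Im}\,\hat y$ and $j\ge1$. On this event, $\eta|Y-\hat y|\ge K$ implies
$$|Y^2-\hat y^2|\ge\max(K,2^{j-1}-2)\,V/(2\eta).$$
Summing over $j$ gives an exponential tail for $\eta|Y-\hat y|$.

Otherwise, let $\eta_*>\eta$ be the height on the same vertical line where $\eta_*\mathrm{Im}\,\hat y=1$. For $f=Y$ or $\hat y$ we have $|f'|\le\mathrm{Im}f/\eta$, and $\eta\,\mathrm{Im}f$ increases with $\eta$. So $\|f'\|_q\le C_q/\eta^2$ below $\eta_*$. Integrate down from $\eta_*$. ∎

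### III. Wide gaps

*Smoothing.* Let $\varphi$ be a fixed smooth probability density, rescaled to have support in $|x-m|\le d/3$. For $f$ holomorphic off the real axis and real $w\neq0$, put $f_\varphi(w)=\int\varphi(x)f(x+iw)dx$. Define
$$A_\varphi(f)=-\frac1{2\pi}\int_{\mathbb R}f_\varphi,\qquad N_\varphi(f)=\frac d{2\pi i}\big(f_\varphi(0+)-f_\varphi(0-)\big).$$
If $f=\int d\nu(x)/(x-z)$ with $\nu$ of mass zero, these equal $\int\varphi(x)\nu(-\infty,x)dx$ and $d\int\varphi\,d\nu$. If $(m,d)=(m_l,d_l)$ and $f=O(z^{-2})$ is holomorphic across $G_l$, they equal $A_l(f)$ and $0$. Moreover,
$$|f|\le\frac Kd\Big[\Big(\frac d\eta\Big)^{3/2}+\Big(\frac d\eta\Big)^4\Big]\text{ for }|\mathrm{Re}\,z-m|\le\frac d3\quad\Longrightarrow\quad|A_\varphi(f)|+|N_\varphi(f)|\le CK.\tag{27}$$
Only $|w|\le d$ needs an argument. Moving derivatives onto $\varphi$ gives $|f_\varphi^{(j)}|\le CKd^{-1-j}(d/|w|)^4$. Taylor expansion from $\pm d$, with fifth-derivative remainder, then gives $|f_\varphi|\le CK/d$.

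*First order.* Let $y$ be a curve with the given walls such that $\delta=Y-y$ satisfies
$$\|\delta\|_q\le C_q/\eta.\tag{28}$$
Put $\omega=(\hat y^2-y^2)/(2y)$, $\delta_1=-\epsilon y'/(2y)$ and $\xi=\mathbb E\delta-\delta_1$. Then (25) reads
$$\xi=\omega-\frac{\mathbb E\delta^2+\epsilon\mathbb E\delta'}{2y}=\omega+O\Big(\frac1{|y|\eta^2}\Big).\tag{29}$$
The function $\delta_1$ is the Stieltjes transform of masses $\epsilon\sigma_e/4$ at the branch points. Their total is $N-M$, so $\xi$ is the transform of a measure of mass zero.

Suppose $\ell_l$ is large. By (22), the bound (27) applies to $\xi-\omega$ with $K=C/\ell_l$. Let $J$ be the middle half of $G_l$. Choosing $\varphi$ positive on $\bar J$, we get $\mathbb P(J\text{ occupied})\le C/\ell_l$.

We must also exclude points close to the wall on the gap side. Let $Z_l$ count the points between the wall and the far end of $J$. We claim that
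$$\mathbb EZ_l^2\le C\,\mathbb P(J\text{ occupied})+C\ell_l^{-2}.\tag{30}$$
By reflection assume $\tau_l>0$, so that $y(m_l)=-\ell_l/d_l$. If $J$ is empty, then for $f=Y$ or $y$,
$$|f(m_l+i\alpha d_l)-f(m_l)|\le17\alpha\,\mathrm{Im}f(m_l+id_l).$$
Take $\alpha$ small and use (22) and (28). Outside an event of probability $O(\ell_l^{-2})$, emptiness of $J$ then implies $Y(m_l)\le-\ell_l/(2d_l)$.

Suppose in this situation that $Z_l>0$, and let $x_j$ be the last point before $J$. The logarithmic derivative of the density in this coordinate is $-\beta[Y(x)+(x-x_j)^{-1}]$. The bracket increases on $(x_j,m_l]$ and is at most $(4-\ell_l/2)/d_l<0$. So $x_j\mapsto x_j+d_l/4$ increases the density. This map is injective, preserves volume, and makes $J$ occupied.

This bounds $\mathbb P(Z_l>0)$ by the right side of (30). By (23) with a third wall, $Z_l$ is log-concave, so its tail is geometric and (30) follows.

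Now take $\varphi$ supported in $J$. Equations (27) and (30) give
$$A_l(\omega)=h_l-g_l-\frac\epsilon4(1-\operatorname{sgn}\tau_l)+O(1/\ell_l).\tag{31}$$

**Lemma 2.** *If the three occupation numbers exceed a constant, then for all walls $\hat y$ is an equilibrium curve with $|\hat g-h|\le C_0$. Consequently (28) holds for the curve (11).*

*Proof.* Suppose $\hat y$ is an equilibrium curve, and take $y=\hat y$, so that $\omega=0$. If $\ell_l$ is large, Lemma 1 and (31) bound $\hat g_l-h_l$.

Otherwise, let $d$ be the least number $\ge d_l$ with $d|y(m_l+id)|\ge1$. This product is then $O(1)$. Use $|\xi|\le C/\eta$ for $\eta\le d$, and (29) for $\eta\ge d$. By (27), $A_\varphi(\xi)=O(1)$. Both the mass and the expected count of $[m_l-d,m_l+d]$ are $O(1)$. So again $|\hat g_l-h_l|\le C_0$. This second argument also applies when $\hat p=0$, wherever the walls are, with $m_l=a_l$ and $d_l=0$.

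The set of walls where $\hat y$ is an equilibrium curve is open. It is closed in $\{a_1<a_2\}$, because the bound keeps the masses away from zero. It contains a maximizer of $P(h,\cdot)$: there $\hat p=0$, and the bound puts both walls inside the semicircle. By connectedness it is the whole domain. Finally, (18) and Lemma 1 give (28). ∎

From now on $y$ is the curve (11). By (17) and (21), any motion of the walls satisfies the exact identity
$$d(\ln P+\beta\mathcal E)=-\beta\sum_lA_l(\omega)\,d\tau_l.\tag{32}$$

*Second order.* Assume the hypotheses of Proposition 2. Then (31), (19) and (29) give
$$|\xi|\le C(\ell\eta)^{-1}+C(|y|\eta^2)^{-1}.\tag{33}$$
Let $W(z,w)=\mathrm{Cov}(Y(z),Y(w))$, without complex conjugation. By (24),
$$2y(z)W=-\frac2\beta\partial_w\mathbb EY[z,w]-\mathrm{Cov}\big(\delta(z)^2+\epsilon\delta'(z),\delta(w)\big)+\sum_j\frac{\alpha_j(w)}{z-a_j}.$$
Fix $w$ in the strip $|\mathrm{Re}\,w-m_l|\le d_l/3$, and put $K_w=|w-a_l|/|\mathrm{Im}\,w|^2$. The covariance on the right is $O(K_w/\eta^2)$. For $f=\mathbb E\delta$ we also have
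$$\partial_wf[z,w]+\frac{f'(w)}{z-a_l}=\frac{f(z)-f(w)}{(z-w)^2}-\frac{(w-a_l)f'(w)}{(z-w)(z-a_l)}=O(K_w/\eta^2).$$
This follows term by term if $|z-w|\ge\eta/2$, and from Cauchy's estimates otherwise.

Let $W_0(\cdot,w)$ be $-\partial_wy[z,w]/(\beta y(z))$ plus the function of the first kind that cancels its $A$-periods. We have shown that
$$W-W_0=\omega_w+O\big(K_w/(|y|\eta^2)\big)$$
with $\omega_w$ of the first kind. At either gap, (30) and Cauchy–Schwarz give $A_\varphi(W)=O(K_w\ell^{-1/2})$. By (27) and (19), $|\omega_w|\le CK_w\ell^{-1/2}/\eta$. Setting $z=w$ and using (33), we obtain in the strip
$$\mathbb E\delta^2+\epsilon\mathbb E\delta'=S+O\big(\ell^{-1/2}\eta^{-2}(1+d_l/\eta)^2\big),\qquad S=W_0(z,z)+\delta_1^2+\epsilon\delta_1'.$$

So (27) applies to $\xi-\omega+S/(2y)$ with $K=C\ell^{-3/2}$. Through $N_\varphi$ and (30) it gives $\mathbb EZ_l=O(\ell^{-3/2})$. Through $A_\varphi$ it then gives
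$$A_l(\omega)=A_l(S/2y)+O(\ell^{-3/2}).$$
By (32) and (20), Proposition 2 reduces to the identity
$$\frac\beta2\sum_e\operatorname{Res}_e(Sv)=\dot F,\qquad v=-\frac1y\int_e^z\dot y.\tag{34}$$

*Integration.* Identities like (34) are familiar from formal matrix-model expansions [15]. We verify this one directly.

Let $P_j/r$ be the functions of the first kind with $A_l(P_j/r)=\delta_{jl}$. Put $H_j(w)=A_j\big(1/((\cdot-w)r)\big)$. Modulo functions of the first kind,
$$\beta W_0=\partial_w\frac{r(w)}{(z-w)r(z)}-\frac1{(z-w)^2}.$$
Cancelling the periods and setting $w=z$ gives
$$\frac\beta2W_0(z,z)=-\frac{r''}{4r}-\frac12\sum_j\frac{P_j}r(rH_j)'.$$
The function $rH_j$ jumps by a constant across the line of integration. So $S$ is rational, has poles only at branch points, and is $O(1/z)$, as used above.

Since $\sum_jA_j(1/r)P_j=1$, differentiating the determinant gives $\partial_e\ln\mathsf A=\frac12\sum_jP_j(e)H_j(e)$. Hence, near $e$,
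$$\frac\beta2W_0(z,z)=\frac1{16(z-e)^2}-\frac{\partial_e\big[\frac18\ln(\Pi_{ss}\Pi_{sh}\Pi_{hh})+\frac12\ln\mathsf A\big]}{z-e}+O(1).$$
From $y'/y=\frac12\sum_e\sigma_e/(z-e)$ we get
$$\frac\beta2(\delta_1^2+\epsilon\delta_1')=6\gamma\Big[\frac{4\sigma_e+1}{8(z-e)^2}+\frac{\partial_e\ln(\Pi_{ss}\Pi_{hh}/\Pi_{sh})}{4(z-e)}\Big]+O(1).$$
The equation $\dot y+(vy)'=0$ gives $v(e)=\dot e$ and $v'(e)=-\frac2{2+\sigma_e}\dot y_e/y_e$. Also
$$\prod_{\rm soft}|y_e|=\Pi_{ss}\Pi_{sh}^{-1/2},\qquad\prod_{\rm hard}|y_e|=\Pi_{sh}^{1/2}\Pi_{hh}^{-1}.$$
Summing the residues shows that the left side of (34) is the derivative of
$$-\tfrac12\ln\mathsf A-\tfrac16\ln(\Pi_{ss}\Pi_{sh})-\gamma\ln(\Pi_{ss}\Pi_{sh}^{-2}\Pi_{hh}^3).$$
This equals $F$ up to a constant, and Proposition 2 follows. ∎

### IV. Narrow gaps

Weight the circular $\beta$-ensemble of $m$ angles $\phi_j\in(0,2\pi)$ by $\exp[\frac{\beta t}2\sum(\phi_j-\pi)]$. The points $m\phi_j/2$, extended periodically, converge to the Hua–Pickrell process $\mathrm{HP}_t$. The process $\mathrm{HP}_0$ is $\mathrm{Sine}_\beta$, which is simple and stationary, here with intensity $1/\pi$. We use the following special case of Riabov's Theorem 2.6 in [16], which builds on [17].

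**Cited theorem.** *Let $Y_N(\zeta)=\alpha_N+\alpha_N'\zeta+\sum_i(\zeta_i-\zeta)^{-1}$, with $\alpha_N$ real, $\alpha_N'\ge0$ and $N$ random real points $\zeta_i$. Suppose that for every $j\ge0$, locally uniformly in nonreal $\zeta,w_1,\dots,w_j$,*
$$\mathbb E\Big[\Big(Y_N^2+\epsilon Y_N'+1-\frac{2t}\zeta\Big)\prod_{i\le j}Y_N(w_i)+\frac2\beta\sum_{i\le j}\partial_{w_i}\Big(Y_N[\zeta,w_i]+\frac{Y_N(w_i)}\zeta\Big)\prod_{i'\ne i}Y_N(w_{i'})\Big]\to0.\tag{35}$$
*Then the points converge in law to $\mathrm{HP}_t$ in the vague topology.*

*Local limit.* Take a sequence as in Proposition 1 along which $t_1,t_2$ converge. Fix $l$ and let $t=\lim t_l$. Use the coordinate $\zeta=\pi\rho_l(z-a_l)$, and divide $Y,y,\hat y$ by $\pi\rho_l$. Then $y\to y_t:=\sqrt{2t/\zeta-1}$, and the other wall $\zeta_*$ escapes to infinity. Write
$$\hat y^2-y^2=\frac\alpha\zeta+\frac{\alpha'}{1-\zeta/\zeta_*}.$$
By Lemma 2 and the first bound in (18), $\alpha$ is bounded and $\alpha'\to0$. A nonzero limit of $\alpha$ would make the integral in (18) diverge logarithmically. So $\alpha\to0$ as well.

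To identify the wall terms in (24), we average over scales. A related averaging is described in [16]. Let $\varphi$ now be a smooth bump equal to one near $0$, and put
$$v_K=\frac1K\sum_{j=K+1}^{2K}\varphi(2^{-j}\zeta).$$
The divided differences of $\varphi(\cdot/R)$ are at most $CR\,|x-iR|^{-1}|x'-iR|^{-1}$. For $j\le j'$,
$$\frac1{|x-i2^j||x-i2^{j'}|}\le C2^{-j'}\sum_{\nu=j}^{j'}\mathrm{Im}\frac1{x-i2^\nu}.$$
By (28), the $(j,j')$ term of $\mathbb E\mathcal Q_{v_K}$ is therefore at most $CK^{-2}2^{j-j'}(1+j'-j)^2$, far enough along the sequence. Thus (26) gives $\limsup\mathrm{Var}\,\mathcal D_{v_K}\le C/K$.

Take $\mathcal O=\mathcal O_*\prod_iY(w_i)$. Here $\mathcal O_*=\exp(-\sum f)$, where $f\ge0$ is a fixed smooth compactly supported function of the rescaled coordinate at the other wall. Apply (24) with $v_K$, pass to the limit along the sequence, and then let $K\to\infty$. In rescaled units this gives
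$$\partial_{a_l}\mathbb E\mathcal O=-\sum_i\partial_{w_i}\mathbb E\mathcal O+o(1).$$
A single bump at the other wall shows that the derivative with respect to that wall is $O(1)$.

Now use (24) with $v=(x-\zeta)^{-1}$, which tends to zero near the other wall. This gives (35) under the law weighted by $\mathcal O_*$, whose mean is bounded below by Jensen's inequality. Since $f$ is arbitrary, the configurations at the two walls converge to *independent* Hua–Pickrell processes.

The limits have no point at $0$. Indeed, multiply the limiting equation with $j=0$ by $\zeta^2$, and let $\zeta\to0$ vertically. The multiplicity $n_0$ at the origin satisfies $\mathbb E(n_0^2+\epsilon n_0)=0$, and $\epsilon>-1$.

By (28), the intensities converge too. A subsequential limit of $\mathbb EY$ is a Nevanlinna function with the intensity of $\mathrm{HP}_t$ as its measure, and it tends to $i$ at $i\infty$. It is therefore a function $Y_t$ determined by $t$. As the intensity has no atom at $0$, the integrals $\int_0^R\mathrm{Re}\,\mathbb EY(i\eta)\,d\eta$ also converge. Define
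$$\Upsilon(t)=\int_0^\infty\mathrm{Re}(Y_t-y_t)(i\eta)\,d\eta,$$
which converges by (29).

*The period.* Counting the mass to the left of the wall and using (11) gives exactly
$$\int_0^\infty\mathrm{Re}\,\mathbb E\delta(i\eta)\,d\eta=\frac{\pi\epsilon s_l}4 .$$
Split the integral at a large height $R$. Above $R$, the error in (29) integrates to $O(1/R)$, by (22). The integral of $\mathrm{Re}\,\delta_1$ there is $\frac\epsilon4\sum_e\sigma_e\arctan(e/R)=O(1/R)+o(1)$, with $e$ in the rescaled coordinate.

Also $\pi A_l(\omega)=-\int_0^\infty\mathrm{Re}\,\omega(i\eta)\,d\eta$. Below $R$ we have $|\omega|\le o(1)/\sqrt{\eta(\eta+|t_l|)}$, because $\alpha,\alpha'\to0$. Hence
$$A_l(\omega)=\frac{\Upsilon(t)}\pi-\frac{\epsilon s_l}4+o(1)\big(1+\big|\ln|t_l|\big|\big).\tag{36}$$

*Evaluation of $\Upsilon$.* In the weighted circular ensemble, put $\zeta_j=m\phi_j/2$ and
$$Y(\zeta)=\frac1m\Big(-t+\sum_j\cot\frac{\zeta_j-\zeta}m\Big).$$
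Translating the interval of integration changes the logarithm of the partition function linearly, with slope $\beta t$. The field $v=m^{-1}\cot((x-\zeta)/m)$ therefore gives
$$\mathbb E(Y^2+\epsilon Y')=y_{(m)}^2:=\frac{t^2}{m^2}-1+\frac{2t}m\cot\frac\zeta m .$$
Inequality (26) holds with $\mathcal Q_v$ the sum of squared divided differences, now with denominators $m\sin((x-x')/m)$. Moreover,
$$\sum_j|m\sin((\zeta_j-\zeta)/m)|^{-2}\le\mathrm{Im}\,Y/\eta,$$
and $y_{(m)}$ has a Nevanlinna branch. So the proof of Lemma 1 applies unchanged. The loop equation then gives $\mathbb EY-y_{(m)}=O(\eta^{-2})$ for large $\eta$, uniformly in $m$. It follows that $\Upsilon$ is the limit of $\int_0^\infty\mathrm{Re}(\mathbb EY-y_{(m)})(i\eta)\,d\eta$.

By Morris's integral (see [8], Eq. (2.1)), the circular expectation of the weight is the finite product in (3). Therefore
$$\int_0^\infty\mathrm{Re}\Big(\mathbb EY+\frac tm\Big)d\eta=-\frac12\mathbb E\sum_j(\phi_j-\pi)=-t\ln m-\frac{(\ln\mathcal A)'}\beta+o(1).$$
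For $y_{(m)}+t/m$, the part $\eta\le R$ of the same integral is $-t(1+\ln(2R/|t|))$, and the part $\eta\ge R$ is $-t\ln(m/2R)$. Both hold up to $O(1/R)+o(1)$. Subtracting,
$$-\beta\Upsilon(t)=\frac d{dt}\Big[\ln\mathcal A(t)+\frac{\beta t^2}2\Big(\ln|t|-\frac32\Big)\Big].$$

Since $\Upsilon$ is continuous and the sequence was arbitrary, (36) holds uniformly for $|\tau|\le T$, with $t=t_l$. Let $a^0$ be the walls with $\tau=0$, and integrate (32) along rays from $a^0$. The logarithm in (36) is integrable, and rays on an axis follow by continuity. We obtain
$$P(h,a)\sim P(h,a^0)\exp(-\beta\mathcal E)\prod_l\mathcal R(t_l)\exp\Big[\frac{\beta\epsilon}4(s_l\tau_l-|\tau_l|)\Big].\tag{37}$$

*Normalization.* Let $\rho_l^0$ be the semicircle density at $a_l^0$, and put $X=\mathcal C_0^{-1/2}\big(\rho_l^0(a_l-a_l^0)\big)_l$. For bounded $X$, the semicircle masses to the left of the walls are $g+\mathcal C_0^{1/2}X+O(\ln n/n)$. By (13) and continuity, $\tau\to0$ and $\mathcal E=\frac12|X|^2+o(1)$.

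Thus (37) gives a Gaussian profile in $X$, and log-concavity in $a$ controls its tails. Consequently
$$\rho_1^0\rho_2^0\iint P(h,a)\,da\sim\frac{2\pi}\beta\sqrt{c_+c_-}\;P(h,a^0).\tag{38}$$
The left side is the unconditioned mean $\langle\Delta_1\Delta_2\rangle$, where $\Delta_l=\rho^0_l(x_{h_l+1}-x_{h_l})$. It remains to show that this mean tends to $1$.

Draw $a$ with density proportional to $P(h,a)$, and then draw the points conditionally. Their law $\mathbb P^*$ is the original ensemble biased by $\Delta_1\Delta_2$. Under this law $X$ is tight, so $\tau\to0$ and $\rho_l/\rho_l^0\to1$ in probability. By the local limit, $(\Delta_1,\Delta_2)$ converges to two independent copies of $\Delta$, the length of the gap covering $0$ in $\mathrm{Sine}_\beta$ with unit intensity. Stationarity gives $\mathbb E\Delta^{-1}=1$.

Under the original law, $w_l=\Delta_l/\langle\Delta_l\rangle$ is nonnegative and log-concave with mean one. Such variables have uniform exponential tails and satisfy $\mathbb P(w_l<\alpha)\le C\alpha$. Hence $\langle w_1w_2\rangle\asymp1$, and $w_l$ is tight in $(0,\infty)$ under $\mathbb P^*$. So is $\Delta_l$, which forces $\langle\Delta_l\rangle\asymp1$. Finally,
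$$\mathbb E^*\big[(w_1w_2)^{-1};\,w_1w_2<\alpha\big]=\frac{\mathbb P(w_1w_2<\alpha)}{\langle w_1w_2\rangle}\le C\sqrt\alpha ,$$
so $(\Delta_1\Delta_2)^{-1}$ is uniformly integrable under $\mathbb P^*$. Therefore
$$\langle\Delta_1\Delta_2\rangle^{-1}=\mathbb E^*\big[(\Delta_1\Delta_2)^{-1}\big]\to1 .$$
Together with (37) and (38), this proves Proposition 1. ∎
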